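# Complexity results for complementarity problems with a sparse *P*-matrix: five-point problems are as hard as dense ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether sparsity makes complementarity problems with a *P*-matrix easier. We show that every linear complementarity problem with rational data and a *P*-matrix reduces in polynomial time to a very sparse one. The new matrix is again a *P*-matrix, fits the five-point pattern of a square grid (with variable, nonsymmetric coefficients), and has at most three nonzeros in each row and column. All the new data lie in $\{0,\pm1,\pm2\}$. Weakly nonlinear problems with a diagonal, nondecreasing Lipschitz term reduce to problems with such matrices, to any prescribed accuracy. Recognizing *P*-matrices of this form is coNP-complete. In the other direction, the linear problem is solvable in polynomial time with two nonzeros per row, and in quasi-polynomial time for fixed treewidth or half-bandwidth. Hence every minor-closed class of sparsity patterns is either solvable in quasi-polynomial time or as hard as the general problem.

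**MSC:** 90C33; 65F50; 68Q25

**Keywords:** weakly nonlinear complementarity problems; *P*-matrix; sparse matrix; polynomial-time reduction; treewidth

## 1 Introduction

Given $M\in R^{n\times n}$ and a Lipschitz function $\Psi$, the weakly nonlinear complementarity problem WNCP$(M,\Psi)$ asks for $z\in R^n$ with

$$z\ge 0,\qquad Mz+\Psi(z)\ge 0,\qquad z^T\big(Mz+\Psi(z)\big)=0. \tag{1}$$

A constant $\Psi=q$ gives the linear complementarity problem. We call it a P-LCP if the data are rational and $M$ is a *P*-matrix.

The modulus method of Van Bokhoven [1] led to the splitting methods of Bai [2] and of Zheng and Yin [3]; see [4] for a recent survey. Luo, Wang and Liu [5] proposed such a method for problem (1) with a large sparse *P*-matrix, and their convergence theorems require additional norm inequalities. This raises a basic question. Can sparsity and the *P*-property alone be used to solve problem (1) quickly?

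For dense matrices, no polynomial-time algorithm for P-LCP is known, although NP-hardness would imply NP = coNP [6, 7]. The bounds for interior-point methods depend on the handicap of the matrix, which can be exponentially large [8–10]. For structured matrices, Gärtner and Sprecher [11] solved the tridiagonal and Hessenberg cases in polynomial time and asked about fixed bandwidth and half-bandwidth. Sparse instances are known to be hard for unrestricted linear complementarity problems [12] and for bimatrix games [13], but those results do not concern *P*-matrices. Klaus [14] gave a *P*-preserving reduction from the generalized to the ordinary problem. We know of no earlier reduction of P-LCP to instances of bounded sparsity.

The usual way to sparsify a system is to introduce unknowns for partial sums or copies [15]. This can destroy the *P*-property, because any new unknown may be omitted from a principal submatrix. For example,

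$$M=\begin{pmatrix}5&4&2\\4&5&4\\2&4&5\end{pmatrix}$$

is positive definite. If the term $2z_3$ in its first row is replaced by a new unknown, the enlarged matrix has the principal minor $-3$. A reduction must control exponentially many minors without having a certificate for the minors of $M$.

In this paper we give such a reduction. Every P-LCP reduces in polynomial time to a P-LCP on a square grid, with at most three nonzeros per row and column and with data in $\{0,\pm1,\pm2\}$ (Theorem 10). Thus a polynomial-time method for these problems would solve every P-LCP in polynomial time. The reduction extends, approximately, to diagonal nondecreasing $\Psi$ (Theorem 12). We also give a polynomial-time algorithm for two nonzeros per row, and we classify sparsity patterns by treewidth (Corollary 14 and Theorem 15).

Several ingredients have precedents. Large edge weights imitate contraction in the work of Colin de Verdière [16]. Crossing two wires through their sum is standard for circuits [17], and chains of halving steps encode large numbers in stochastic games [18]. Our contribution is to arrange these devices so that deleting any set of new unknowns acts, to leading order, like deleting a set of original unknowns. The upper bounds combine nested bisection [7, 19] with separators. A quasi-polynomial bound for stochastic games of bounded treewidth was obtained in [20].

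Section 2 collects definitions and two estimates. Section 3 proves a lifting theorem and states the algorithms. Section 4 contains the complexity theorems, and Sections 5 and 6 discuss them.

## 2 Preliminaries

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $e_i$ for a coordinate vector, and $M_\alpha$ for the principal submatrix on an index set $\alpha$. The *graph* of $M$ joins $i\ne j$ when $m_{ij}\neq0$ or $m_{ji}\ne0$. The *size* of rational data is their binary encoding length. Clearing denominators, we may assume that a P-LCP has integer data.

**Definition 1** A square matrix is a *P-matrix* if all its principal minors are positive.

Equivalently, each $x\ne0$ has an index $i$ with $x_i(Mx)_i>0$. For such a matrix the linear problem has a unique solution for every $q$ [21], which we denote by $S(M,q)$.

**Definition 2** A *five-point matrix* is indexed by the points of a square grid, and its off-diagonal nonzeros join only horizontal or vertical neighbors. It is *elementary* if its entries lie in $\{0,\pm1,\pm2\}$ and each row and column has at most three nonzeros, including the diagonal.

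**Definition 3** A function $F:R^n_+\to R^n$ is a *uniform P-function with modulus* $\mu>0$ if

$$\max_i\,(z_i-z_i')\big(F_i(z)-F_i(z')\big)\ge\mu\|z-z'\|^2\qquad\text{for all }z,z'\ge 0.$$

If such an $F$ is continuous, there is a unique $z^*\ge0$ with $F(z^*)\ge0$ and $z^{*T}F(z^*)=0$ [22]. We call $\Psi$ *diagonal nondecreasing* if $\Psi_i(z)=\psi_i(z_i)$ with each $\psi_i$ nondecreasing.

The next two estimates are of a standard kind. We prove them because the sizes of the constants matter.

**Lemma 4** *Let $M$ be an integer P-matrix of order $n$ with entries at most $m$ in absolute value, and set*

$$\theta=\frac1{2n\cdot n!\,(m+1)^n}. \tag{2}$$

(i) *A principal submatrix of $M$ remains a P-matrix when each entry is changed by at most $\theta$.*

(ii) *If $\Psi$ is diagonal nondecreasing, then $Mz+\Psi(z)$ is a uniform P-function with modulus $\theta^2/(nm+1)^2$.*

*Proof* Each principal minor is at least $1$ and changes by at most $n!\,n\theta(m+1)^{n-1}<1$. This proves (i).

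For (ii) it suffices to treat $\Psi=0$. Put $\delta=\theta/(nm+1)$. Suppose that $\|x\|=|x_j|=1$ and $x_i(Mx)_i<\delta^2$ for all $i$. Let $\alpha=\{i:|x_i|>\delta\}$. For $i\in\alpha$ we have

$$\operatorname{sgn}(x_i)(M_\alpha x_\alpha)_i<\delta+nm\delta=\theta .$$

Subtract $\theta\operatorname{sgn}(x_i)x_j$ from entry $(i,j)$ of $M_\alpha$ for each $i\in\alpha$. The resulting matrix $M'$ satisfies $x_i(M'x_\alpha)_i<0$ for all $i\in\alpha$, contrary to (i). □

**Lemma 5** *Let $F$ be a uniform P-function with modulus $\mu\le1$ and Lipschitz constant $\Lambda\ge1$, and set $\sigma=(\Lambda/\mu)^2$. For $0<T\le\infty$, let $\Pi$ be the projection onto $[0,T]^n$ and put*

$$G(z)=z-\Pi\big(z-F(z)\big).$$

*Then $G$ has Lipschitz constant $\Lambda$ and is a uniform P-function with modulus $1/\sigma$. In particular, for $z\ge 0$,*

$$\|z-z^*\|\le\sigma\|\min(z,F(z))\|,\qquad \|z^*\|\le\sigma\|F(0)\|. \tag{3}$$

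*Proof* Put $x=z-z'$ and $f=F(z)-F(z')$. Each difference $G_i(z)-G_i(z')$ is a convex combination of $x_i$ and $f_i$, which gives the Lipschitz bound. At an index with $x_if_i\ge\mu\|x\|^2$ we also have $|x_i|\ge(\mu/\Lambda)\|x\|$. Thus both $x_if_i$ and $x_i^2$ are at least $\|x\|^2/\sigma$, which gives the modulus. For $T=\infty$ we have $G(z)=\min(z,F(z))$ and $G(z^*)=0$, and (3) follows. □

We also use the following *rounding rule*. Let $M$ be as in Lemma 4 and let $q$ be an integer vector. By Cramer's rule, each positive entry of $S(M,q)$ is at least $1/(n!\,m^n)$. An approximation with error at most $1/(3n!\,m^n)$ therefore identifies the support $\alpha$. Solving $M_\alpha z_\alpha=-q_\alpha$ then gives the exact solution.

## 3 Algorithms

We first describe a general way to enlarge a *P*-matrix.

**Definition 6** A *frame* consists of integer matrices $H\in R^{N\times N}$ and $U,J\in R^{N\times n}$ such that:

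(a) $U\ge0$, the columns of $J$ are distinct coordinate vectors, and $J^TU=I$;

(b) $HU=H^TU=0$, and $y^THy>0$ for all $y$ outside the range of $U$.

The indices selected by $J$ are the *terminals*. For $X\subseteq\{1,\dots,N\}$, let the columns of $W$ be a basis of

$$\mathcal W_X=\{c\in R^n:(Uc)_v=0\text{ for all }v\notin X\}.$$

For $B\in R^{n\times n}$ put $\chi_X(B)=\operatorname{sgn}\det(W^TBW)$, with $\chi_X(B)=1$ if $\mathcal W_X=\{0\}$.

This sign does not depend on the basis. Omitting only terminals from $X$ produces every coordinate subspace. Hence the signs of all principal minors of $B$ occur among the $\chi_X(B)$.

**Theorem 7** *Let $(H,U,J)$ be a frame, $E$ an integer matrix of order $N$, $B=U^TEU$, and $\eta\in(0,1)$ rational. One can compute in polynomial time an integer $t_0$, bounded by a polynomial in the size of these data, such that the following statements hold for $A=2^tH+E$ and every integer $t\ge t_0$.*

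(i) *If $\chi_X(B)\ne0$, then $\det A_X$ has the sign $\chi_X(B)$.*

(ii) *If $\chi_X(B)=1$ for all $X$, then $A$ and $B$ are P-matrices, and*

$$\|J^TS(A,p)-S(B,U^Tp)\|\le\eta\|p\|\qquad\text{for all }p\in R^N. \tag{4}$$

*Proof* Put $\varepsilon=2^{-t}$, and let $m\ge1$ bound the absolute values of the entries of $H$ and $E$.

We begin with (i). Let $r=\dim\mathcal W_X$. The columns of $UW$ are independent and supported in $X$. Complete them by the columns of a matrix $Z$ to a basis of the vectors supported in $X$. By (b), the matrix $(H+\varepsilon E)_X$ is congruent to

$$\begin{pmatrix}\varepsilon W^TBW&O(\varepsilon)\\O(\varepsilon)&Z^THZ+O(\varepsilon)\end{pmatrix}.$$

The range of $Z$ meets the range of $U$ only in $0$. So $Z^THZ$ has a positive definite symmetric part, and hence a positive determinant. Taking the factor $\varepsilon$ out of the first $r$ rows gives

$$\det(H+\varepsilon E)_X=\gamma\,\varepsilon^r\det(W^TBW)+O(\varepsilon^{r+1}),\qquad\gamma>0. \tag{5}$$

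The left side is an integer polynomial in $\varepsilon$, and the absolute values of its coefficients sum to at most $N!(2m)^N$. We require $2^{t_0}>N!(2m)^N$. Then the polynomial has the sign of its lowest nonzero coefficient, which proves (i).

In (ii), the *P*-property follows from (i) and the remark after Definition 6. To prove (4), let $\ell$ be the size of $(H,U,J,E)$. We write $C$ for constants that are independent of $t$ and $p$ and are at most $2^{\pi(\ell)}$ for a fixed polynomial $\pi$. Set

$$y=S(A,p),\quad w=Ay+p,\quad c=J^Ty\ge0,\quad d=y-Uc,\quad c^*=S(B,U^Tp).$$

The vector $d$ vanishes at the terminals. On the other indices, $H+H^T$ is a positive definite integer matrix. Its determinant is at least $1$, so its least eigenvalue is at least $(2Nm)^{-N}$. From $y^Tw=0$ we obtain $d^THd=y^THy=-\varepsilon y^T(Ey+p)$. Therefore

$$\|d\|\le C\sqrt\varepsilon\,\big(\|c\|+\|d\|+\|p\|\big). \tag{6}$$

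Next consider

$$g=U^Tw=Bc+U^Tp+U^TEd\ge0.$$

If $g_i>0$, some index $v$ has $U_{vi}\ge1$ and $w_v>0$. Then $y_v=0$, so $c_i\le(Uc)_v=-d_v$. Hence $\|\min(c,g)\|\le\|d\|$, and

$$\|\min(c,Bc+U^Tp)\|\le C\|d\|.$$

Lemma 4(ii) and (3) now give $\|c-c^*\|\le C\|d\|$ and $\|c^*\|\le C\|p\|$. Substituting in (6) gives $\|d\|\le C\sqrt\varepsilon(\|d\|+\|p\|)$. Once $C\sqrt\varepsilon\le1/2$, we conclude, with a larger $C$, that $\|c-c^*\|\le C\sqrt\varepsilon\|p\|$. Thus (4) holds for a $t_0$ that is polynomial in $\ell$ and $\log(1/\eta)$. □

The reduction applies Theorem 7 twice: first to remove crossings, and then to reduce the number of nonzeros.

**Algorithm 8** The input is an integer matrix $M$ of order $n\ge2$, an integer vector $q$, and a rational $\eta\in(0,1)$.

*Step 1 (scaling).* Let $m\geq 1$ bound the absolute values of the entries of $M$, and define $\theta$ by (2). Let $K$ be the least power of two with $K\ge1+3m/\theta$. Set

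$$\Delta=\operatorname{diag}(K,K^2,\dots,K^n),\qquad B=\Delta M\Delta,\qquad\eta'=\eta/(2K^{2n}).$$

*Step 2 (a planar matrix).* Take $n$ lines in general position in the plane. The crossings cut each line into $n$ pieces. Introduce one index for each piece and one for each crossing. At a crossing $s$, let $a,b,a',b'$ be the four incident pieces in cyclic order. Define the symmetric matrix $H_1$ by

$$y^TH_1y=\sum_s\big[(y_s-y_a-y_b)^2+(y_s-y_b-y_{a'})^2+(y_s-y_{a'}-y_{b'})^2\big]. \tag{7}$$

The row of $U_1$ is $e_i^T$ for a piece of line $i$, and $e_i^T+e_j^T$ for the crossing of lines $i$ and $j$. Let $J_1$ select one piece of each line.

For each $i<j$, choose pieces $a$ of line $i$ and $b$ of line $j$ incident with their crossing. Put $B_{ij}$ in position $(a,b)$ of $E_1$ and $B_{ji}$ in position $(b,a)$. Put $B_{ii}$ on the diagonal at terminal $i$. All other entries of $E_1$ are zero. With $t_1$ given by Theorem 7 for accuracy $\eta'$, set

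$$M_1=2^{t_1}H_1+E_1,\qquad q_1=J_1\Delta q.$$

*Step 3 (rings).* Expand the entries of $M_1$ in binary. For each term $\pm2^k$ of entry $(i,j)$, draw an arc from $j$ to $i$. Draw parallel arcs side by side and draw the diagonal terms as small loops. This gives a plane multigraph $\mathcal D$. Let $\beta\ge1$ be the least integer with $\|q_1\|<2^\beta$.

Replace each vertex $i$ by a directed cycle, called *ring* $i$, with the following vertices:

- one *port* for each end of an arc at $i$, in the cyclic order of these ends;
- $\beta$ further consecutive ports, called *sources* and numbered $0,\dots,\beta-1$;
- one *spacer* between every two consecutive ports.

Write $v^-$ for the predecessor of $v$ on its ring, and define $(H_2y)_v=y_v-y_{v^-}$. The columns of $U_2$ are the indicator vectors of the rings, and $J_2$ selects source $0$ of each ring. For each arc, put its term $\pm2^k$ in position (head port, tail port) of $E_2$. All other entries of $E_2$ are zero.

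Define $q_2$ by placing each binary term $\pm2^k$ of $(q_1)_i$ at source $k$ of ring $i$, with zeros elsewhere. Let $t$ be the largest of $\beta$, the arc exponents $k$, and the integer given by Theorem 7 for accuracy $\eta'$. Set $M_2=2^tH_2+E_2$.

*Step 4 (drawing).* Keeping $t$ fixed, replace each spacer by a directed path with at least $t$ vertices. Do this so that the rings become disjoint cycles of a square grid and the two ports of each arc are grid neighbors. Define $M_3,q_3$ from the longer rings by the formulas of Step 3.

*Step 5 (small entries).* Assign an integer level $h(v)\in[0,t]$ to each ring vertex. Source $k$ has level $k$. For an arc with term $\pm2^k$, the head port has level $k$ and the tail port has level $t$. Interpolate along the paths so that $|h(v)-h(v^-)|\le1$.

Put $\rho_v=2$ if $h(v)>h(v^-)$, and $\rho_v=1$ otherwise. With $D=\operatorname{diag}(2^{h(v)})$ and $P=\operatorname{diag}(\rho_v)$, set

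$$A=2^{-t}PD^{-1}M_3D,\qquad b=PD^{-1}q_3. \tag{8}$$

Extend $A$ by an identity block and $b$ by zeros on the unused grid points. Let $v_i$ be source $0$ of the ring that replaces terminal $i$ of Step 2, and put $s_i=2^{-t}K^i$. Output $A$, $b$ and the pairs $(v_i,s_i)$.

Our second algorithm solves problems with small separators. Let $F$ and $G$ be as in Lemma 5 with $T<\infty$, and put $\Gamma=2\sigma\Lambda^2$. The *dependency digraph* has an arc $j\to i$, for $j\neq i$, if $F_i$ depends on $z_j$.

**Algorithm 9** The procedure Solve$(Y,\eta)$ acts on a vector $z\in[0,T]^n$ and changes only the entries in $Y$.

*Step 1.* If $Y$ is empty, return. Otherwise order the strong components of the dependency digraph on $Y$ so that arcs between them go forward. Carry out Steps 2–4 for each component $X$ in turn.

*Step 2.* Choose a pivot $v\in X$ by a rule that does not depend on $z$. Set $\mathcal I=[0,T]$.

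*Step 3.* Set $z_v$ to the midpoint of $\mathcal I$ and call Solve$(X\setminus\{v\},\eta/\Gamma)$.

*Step 4.* If $|G_v(z)|\le\eta$, the component is finished. Otherwise replace $\mathcal I$ by its lower half if $G_v(z)>0$, and by its upper half if $G_v(z)<0$. Go to Step 3.

The *depth* $\tau$ of the pivot rule is the largest number of nested bisections.

## 4 Complexity theorems

**Theorem 10** *Algorithm 8 can be carried out in polynomial time. Its output $A$ is an elementary five-point matrix, and $b$ has entries in $\{0,\pm1,\pm2\}$. Moreover, the following statements hold.*

(i) *If $M$ is a P-matrix, then so is $A$, and $y=S(A,b)$ satisfies*

$$|s_iy_{v_i}-S(M,q)_i|\le\eta\|q\|,\qquad i=1,\dots,n. \tag{9}$$

(ii) *If $M$ has a negative principal minor, then so does $A$.*

*Consequently, exact solution of P-LCP reduces in polynomial time to P-LCP with an elementary five-point matrix and a right-hand side in $\{0,\pm1,\pm2\}$.*

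*Proof* We follow the steps of the algorithm.

(a) *The planar matrix.* The form (7) vanishes exactly when $y_a=y_{a'}$, $y_b=y_{b'}$ and $y_s=y_a+y_b$ at every crossing. These conditions describe the range of $U_1$. Hence $(H_1,U_1,J_1)$ is a frame, and $U_1^TE_1U_1=B$.

Place the vertex of each piece at an interior point of that piece. Draw the edges between pieces and crossings along the lines. Every other edge of the graph of $M_1$ joins two consecutive sides of a cell of the line arrangement. It can be drawn inside that cell, around the common corner. So the graph is planar. It is also connected, because $2^{t_1}$ exceeds all entries of $E_1$ in absolute value.

Suppose that $M$ is a *P*-matrix. Each space $\mathcal W_X$ is defined by equations of the forms $c_i=0$ and $c_i=-c_j$. It therefore has a basis of $\{0,\pm1\}$-vectors with disjoint supports. Let $w$ be one of them, let $i$ be the largest index in its support, and choose its sign so that $w_i=1$. Then

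$$K^{-i}\Delta w=e_i+f,\qquad\sum_j|f_j|\le\frac1{K-1}.$$

Use the vectors $K^{-i}w$ as the columns of $W$, and let $\alpha$ be the set of their largest indices. Each entry of $W^TBW=(\Delta W)^TM(\Delta W)$ differs from the corresponding entry of $M_\alpha$ by at most $3m/(K-1)\le\theta$. Lemma 4(i) gives $\chi_X(B)=1$.

By Theorem 7, $M_1$ is a *P*-matrix. Since $S(B,\Delta q)=\Delta^{-1}S(M,q)$, we also have

$$\|J_1^TS(M_1,q_1)-\Delta^{-1}S(M,q)\|\le\eta'K^n\|q\|. \tag{10}$$

(b) *The rings.* We have $H_2U_2=H_2^TU_2=0$ and

$$y^TH_2y=\tfrac12\sum_v(y_v-y_{v^-})^2 .$$

Thus $(H_2,U_2,J_2)$ is a frame. By construction, $U_2^TE_2U_2=M_1$, $U_2^Tq_2=q_1$ and $\|q_2\|\le\|q_1\|$.

For this frame, $\mathcal W_X$ is the coordinate subspace belonging to the rings that lie entirely in $X$. So $\chi_X(M_1)$ is the sign of a principal minor of $M_1$. If $M_1$ is a *P*-matrix, Theorem 7 shows that $M_2$ is one, and that

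$$\|J_2^TS(M_2,q_2)-S(M_1,q_1)\|\le\eta'K^n\|q\|. \tag{11}$$

(c) *The drawing.* Surround each vertex of $\mathcal D$, together with the adjacent halves of its arcs, by a closed curve through the midpoints of those arcs. At each midpoint two strands touch without crossing. For a loop, both strands belong to the same curve. The union of the curves is the medial graph of $\mathcal D$, a connected plane multigraph of degree four. Subdivide each of its edges twice to make it simple.

Tamassia [23] gives a polynomial-time algorithm that draws a connected plane graph of maximum degree four on a grid of polynomial side. The drawing preserves the embedding, and the edges become internally disjoint grid paths. Take such a drawing and magnify it by $Q=(\beta+1)(t+2)+2$.

At a former midpoint, each strand uses two perpendicular directions, since the strands do not cross. After a translation and a rotation they are

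$$(0,1),(0,0),(1,0)\qquad\text{and}\qquad(0,-1),(0,0),(-1,0).$$

Reroute the first strand through the unused point $(1,1)$ instead of $(0,0)$. Put its port at $(0,1)$, and put the port of the second strand at $(0,0)$.

The curves are now disjoint grid cycles, and the two ports of each arc are neighbors. Consecutive arc ports on a cycle are at least $Q-2$ steps apart. We can therefore insert the sources so that all consecutive ports are at least $t+2$ steps apart. This realizes Step 4.

(d) *Lengthening the rings.* The order of $M_3$ depends on $t$, so we compare $M_3$ directly with $M_2$. Consider a path that replaces a spacer, and a principal submatrix of $M_3$.

If the submatrix contains the whole path, eliminate all but one of the path's vertices. Each pivot equals $2^t$, and the original spacer is restored. If the submatrix omits a vertex of the path, then the remaining vertices of the path lie on no directed cycle of off-diagonal nonzeros. Each contributes the factor $2^t$ to the determinant, and what remains is the submatrix without the spacer. Hence $M_2$ and $M_3$ have the same principal minors up to positive factors, with the empty minor counted as $1$.

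At a spacer or path vertex, complementarity reads $y_v=\max(0,y_{v^-})=y_{v^-}$. So the solutions of the two problems agree at all ports.

(e) *The entries.* By (8), row $v$ of $A$ has the diagonal entry $\rho_v$ and the entry

$$-\rho_v2^{h(v^-)-h(v)}\in\{-1,-2\}$$

in column $v^-$. If $v$ is the head port of an arc, the row has one more entry, in the column of the tail port. It equals $2^{-t}\rho_v2^{-k}(\pm2^k)2^t=\pm\rho_v$. Each port belongs to at most one arc, so the columns also have at most three nonzeros. Thus $A$ is an elementary five-point matrix. The nonzero entries of $b$ are $\pm\rho_v$.

Positive diagonal scalings preserve the signs of principal minors, and on the ring vertices

$$S(M_3,q_3)=2^{-t}DS(A,b).$$

Since $h(v_i)=0$, combining (10) and (11) and multiplying by $\Delta$ gives (9). This proves (i). Statement (ii) follows from two applications of Theorem 7(i), together with (d).

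Theorem 7 is applied only twice, so $t_1$, $t$ and the side of the grid are polynomially bounded. Finally, take $\eta=1/\big(3n!\,m^n(1+\|q\|)\big)$. The rounding rule then recovers $S(M,q)$ exactly from (9). □

**Corollary 11**

(i) *P-LCP is solvable in polynomial time if and only if its restriction to elementary five-point matrices and right-hand sides in $\{0,\pm1,\pm2\}$ is. In particular, a pseudo-polynomial algorithm for P-LCP would yield a polynomial one.*

(ii) *Deciding whether an elementary five-point matrix is a P-matrix is coNP-complete.*

*Proof* Part (i) is immediate from Theorem 10.

For (ii), a nonpositive principal minor certifies a negative answer. Coxson [24] proved that recognizing rational *P*-matrices is coNP-complete. Given an integer matrix $M$, define $\theta$ by (2) and put $M'=\theta^{-1}M-I$, which is an integer matrix.

If $M$ is a *P*-matrix, then so is $M'$, by Lemma 4(i). Conversely, suppose that $M'$ has no negative principal minor. Then $\det(M'_\alpha+I)\ge1$ for every $\alpha$, because this determinant is the sum of all principal minors of $M'_\alpha$. So $M$ is a *P*-matrix. By Theorem 10, Algorithm 8 applied to $M'$ returns a *P*-matrix exactly when $M$ is one. □

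We now return to problem (1).

**Theorem 12** *Given an integer P-matrix $M$ of order $n\ge2$ and rationals $L\ge0$ and $\delta\in(0,1)$, one can compute in polynomial time an elementary five-point P-matrix $A$, distinct indices $v_i$ and positive rationals $r_i,s_i$ with the following property. Let $\Psi$ be any diagonal nondecreasing function with Lipschitz constant $L$, and put*

$$\widehat\Psi(y)=\sum_{i=1}^n r_i\,\psi_i(s_iy_{v_i})\,e_{v_i}.$$

*Then WNCP$(M,\Psi)$ and WNCP$(A,\widehat\Psi)$ have unique solutions $z^*$ and $y$, and*

$$|s_iy_{v_i}-z_i^*|\le\delta\|\Psi(0)\|,\qquad i=1,\dots,n.$$

*Proof* Run Algorithm 8 with right-hand side zero and an accuracy $\eta$ chosen below. Put $r_i=\rho_{v_i}K^i$. Estimate (4) holds for all real right-hand sides. For any $q\in R^n$ we may therefore repeat the proof of Theorem 10 with $q_2=J_2J_1\Delta q$. This gives (9) for $b=\sum_ir_iq_ie_{v_i}$.

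Both nonlinear problems have unique solutions by Lemma 4(ii). Set $z_i=s_iy_{v_i}$ and $q=\Psi(z)$. Then $y=S(A,\sum_ir_iq_ie_{v_i})$, and so $\|z-S(M,q)\|\le\eta\|q\|$. Since $\|M\|\ge1$, it follows that

$$\|\min(z,Mz+\Psi(z))\|\le\eta\|M\|\,\|\Psi(z)\|.$$

Apply (3) with the modulus of Lemma 4(ii) and $\Lambda=\|M\|+L$:

$$\|z-z^*\|\le\eta\sigma\|M\|\big((1+L\sigma)\|\Psi(0)\|+L\|z-z^*\|\big).$$

The choice $\eta=\delta/\big(2\sigma\|M\|(1+L\sigma)\big)$ has polynomial size and gives the assertion. □

The remaining results identify patterns for which sparsity does help.

**Theorem 13** *Let $F$ be as in Lemma 5, let $T\ge\|z^*\|$ be finite, and let $0<\delta\le T$. With a pivot rule of depth $\tau$, the call Solve$(\{1,\dots,n\},\delta/\Gamma)$ returns $z$ with $\|z-z^*\|\le\delta$. It evaluates single components of $F$ at most $n\nu^\tau$ times, where*

$$\nu=\big\lceil\log_2(\Gamma^{\tau+1}T/\delta)\big\rceil .$$

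*Proof* We show by induction that Solve$(Y,\eta)$ ends with $|G_i(z)|\le\eta$ for all $i\in Y$. Work on a later component does not change the residuals of an earlier one. It suffices to treat one component $X$ with pivot $v$.

Freeze the entries outside $X$. For $u\in[0,T]$, Brouwer's theorem gives a point $\zeta(u)\in[0,T]^n$ with $\zeta_v(u)=u$ at which $G$ vanishes on $X\setminus\{v\}$. This point is unique by Lemma 5. Put $g(u)=G_v(\zeta(u))$. Brouwer's theorem applied to all of $X$ shows that $g$ has a zero $u^*\in[0,T]$. Lemma 5 also gives

$$\|\zeta(u)-\zeta(u')\|^2/\sigma\le(u-u')\big(g(u)-g(u')\big)\le\Lambda|u-u'|\,\|\zeta(u)-\zeta(u')\|.$$

Thus $g$ is strictly increasing and has Lipschitz constant $\sigma\Lambda^2=\Gamma/2$.

After the recursive call with $z_v=u$, we have $\|z-\zeta(u)\|\le\sigma\eta/\Gamma$. Hence $|G_v(z)-g(u)|\le\eta/2$. Whenever the bisection continues, it therefore keeps the half containing $u^*$. It stops no later than when $|u-u^*|\le\eta/\Gamma$.

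At depth $j$ the tolerance is $\delta/\Gamma^j$, so each bisection has at most $\nu$ steps. Each index is the pivot of exactly one component in the recursive decomposition, which gives the count. Finally, $G(z^*)=0$, so $\|z-z^*\|\le\sigma\delta/\Gamma\le\delta$. □

**Corollary 14** *A P-LCP of order $n\geq 2$ and size $\ell$ can be solved exactly*

(i) *in polynomial time if every row, or every column, has at most two nonzeros;*

(ii) *in time $\ell^{O(k\log n)}$, for $k\ge1$, if its graph has treewidth at most $k$, or if $m_{ij}=0$ whenever $j>i+k$;*

(iii) *in time $\ell^{O(\sqrt n)}$ if its graph is planar.*

*Proof* Use Theorem 13 with the modulus of Lemma 4, $T=1+\sigma\|q\|$, and the rounding rule. Then $\nu$ and the sizes of all numbers used are polynomial in $\ell$. Once the pivots are known, the time is $\ell^{O(\tau)}$.

In (i), each strong component is a single vertex or a directed cycle, so $\tau\le2$.

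In the other cases, choose the vertices of a separator as successive pivots and recurse on the remaining components. A graph of treewidth at most $k$ has a set of at most $k+1$ vertices whose removal leaves components of at most half the order. Such a set can be found by enumeration. If $m_{ij}=0$ for $j>i+k$, remove the $k$ middle indices of the current set. No arc then leads from the upper part to the lower part, so the strong components again have at most half the order. Both cases give $\tau=O(k\log n)$. For planar graphs, the separator theorem [25] gives $\tau=O(\sqrt n)$. □

**Theorem 15**

(i) *Let $\mathcal G$ be a minor-closed class of graphs. If $\mathcal G$ omits some planar graph, then P-LCP with graph in $\mathcal G$ is solvable in time $\ell^{O(\log n)}$. Otherwise it is polynomial-time equivalent to general P-LCP.*

(ii) *There is an absolute constant $c>0$ with the following property. Given any graph of treewidth $k$ and a P-LCP of order $n\le ck^c$, a randomized polynomial-time algorithm reduces that problem, with high probability, to a P-LCP whose graph is a subgraph of the given graph.*

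*Proof* Graphs that exclude a fixed planar minor have bounded treewidth [26]. So (i) follows from Corollary 14 and Theorem 10.

For (ii), Step 2 of Algorithm 8 produces a planar *P*-matrix $M_1$ of order less than $3n^2/2$. A planar graph on $N$ vertices can be exhibited in polynomial time as a minor of a grid of side $O(N)$, by means of a visibility representation [27]. The randomized polynomial-time algorithm of Chekuri and Chuzhoy [28] finds, with high probability, a grid minor of side $k^{\Omega(1)}$ in a graph of treewidth $k$. For small $c$ we thus obtain disjoint connected branch sets that realize the graph of $M_1$ as a minor.

Let $H$ be the direct sum of the Laplacians of the branch sets, and let $U$ consist of their indicator vectors. Choose one terminal in each. This is a frame in which every $\mathcal W_X$ is a coordinate subspace. Form $E$ by placing each off-diagonal entry of $M_1$ on an edge between the corresponding branch sets, and each diagonal entry at a terminal. Then $U^TEU=M_1$. Apply Theorem 7 with accuracy $\eta'$ and $p=Jq_1$, and add an identity block on the unused vertices. Estimates (4) and (10) and the rounding rule complete the reduction. □

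## 5 Results and discussion

For *P*-matrices, the following restrictions together do not lower the complexity of the linear problem by more than a polynomial: three nonzeros per row and column, a five-point pattern, and integer data of absolute value at most two. By Corollary 14(i), three cannot be replaced by two unless P-LCP is solvable in polynomial time.

The square root in Corollary 14(iii) is also tied to the dense problem. Step 2 of Algorithm 8 uses fewer than $3n^2/2$ unknowns. Hence an algorithm with running time $2^{o(\sqrt N)}\ell^{O(1)}$ for planar problems of order $N$ would solve dense problems of order $n$ in time $2^{o(n)}\ell^{O(1)}$.

The results have limits. Theorem 10 is an equivalence with general P-LCP, whose complexity we do not determine. The constructed matrices are nonsymmetric, have variable coefficients, and can be exponentially ill-conditioned. They are therefore compatible with the good behavior of splitting methods under hypotheses such as those of [2, 3, 5]. For fixed bandwidth we obtain only quasi-polynomial time, so the polynomial-time question of [11] is not settled here. We also do not know whether entries in $\{0,\pm1\}$ suffice in Theorem 10.

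## 6 Conclusions

We have given a polynomial-time reduction, preserving the *P*-property, from arbitrary rational P-LCP to P-LCP with an elementary five-point matrix. It extends, to any prescribed accuracy, to weakly nonlinear problems with a diagonal nondecreasing Lipschitz term. Among minor-closed classes of patterns, those of bounded treewidth admit a quasi-polynomial algorithm for P-LCP, and all the others are as hard as the dense problem.
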